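\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\ind}[1]{[\![\,{#1}\,]\!]}
\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Xcal{\mathcal{X}}
\def\Ecal{\mathcal{E}}
\def\Hcal{\mathcal{H}}
\def\Ucal{\mathcal{U}}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}
\def\hf{\widehat{f}}
\def\hA{\widehat{A}}
\def\hc{\widehat{c}}

\begin{document}
\title{A Contact Condition for the Consistency of Maximum Margin Learning with Fixed Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maximum margin classifier assigns a convex uncertainty set to each label and separates the two sets at their nearest points. Existing consistency results modify this method by adding a regularization parameter that is tuned to the sample size. We determine when the unmodified method is consistent. For smooth, strictly convex, permutation-invariant sets and noisy labels, it attains the Bayes risk for every universal kernel if and only if the population versions of the two sets touch. The sets need not come from a loss function. At the touching size the margin vanishes and the classifier may interpolate the noise, so margin bounds and uniform convergence of the training error do not apply. Our proof uses a new generalization theorem that is valid for every kernel. It says that if each dual coefficient and each fitted value is nearly a function of its own training sample, then these two functions determine the prediction at a new input. As consequences we obtain a consistent kernel classifier with no regularization parameter, and a criterion for benign overfitting of the hard-margin SVM that involves only its dual coefficients. Sets with corners behave differently: $\nu$-SVM can be inconsistent at its touching size, where $\nu$ is twice the Bayes risk.
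\end{abstract}

\section{Introduction}

Several classifiers are defined by the same geometric construction. The samples of each label are summarized by a convex set, called the uncertainty set, and the decision boundary is orthogonal to the shortest segment between the two sets. Convex hulls give the hard-margin support vector machine (SVM) \cite{Vapnik}. Reduced convex hulls give $\nu$-SVM \cite{nu,BB,CB}. Ellipsoids give the maximum margin version of the minimax probability machine (MPM) \cite{MPM,Nath}.

Kanamori, Takeda and Suzuki \cite{KTS} showed that level sets of a conjugate loss function are uncertainty sets, and used this relation to prove Bayes risk consistency. Their theorem concerns a modified method. The sets are revised so that a loss function exists, and their sizes are traded against their distance through a parameter whose growth is restricted by covering numbers. They remarked that fixed sets are in general inaccurate. This leaves open which fixed sets, if any, give a consistent classifier.

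The closest answer that we know is due to Steinwart \cite{St03}. He proved that $\nu$-SVM is nearly optimal when $\nu$ is slightly larger than twice the Bayes risk. In that range the population sets are a positive distance apart, so the margin controls generalization. The argument stops when the sets meet. The empirical margin then tends to zero, and even sharp margin bounds \cite{HK} give no guarantee.

In this paper we answer the question for smooth, strictly convex sets that are invariant under permutations of the samples. For noisy labels and a non-constant Bayes classifier, we prove the following equivalence (Theorems \ref{thm:main} and \ref{thm:converse}).
\begin{quote}
\emph{Two fixed uncertainty sets give a Bayes consistent classifier for every universal kernel if and only if their population versions touch.}
\end{quote}
The touching sizes do not depend on the kernel. They may be approached from either side at any speed, so any consistent estimate of them can be used. For ellipsoids, a count of nearest neighbor labels gives such an estimate, and hence a consistent classifier with no regularization parameter (Corollary \ref{cor:free}). Some regularity of the sets is necessary, since Steinwart's theorem can fail at its endpoint (Theorem \ref{thm:nu}).

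The main difficulty is that at the touching size the classifier may or may not overfit, depending on the kernel. We prove that whenever it overfits, it does so benignly. Benign overfitting of kernel methods is usually explained by showing that the Gram matrix is close to a diagonal matrix plus a matrix of low rank. This is derived from high input dimension \cite{EK,LR,BMR}, from the spectrum \cite{BS}, or from the design of the kernel \cite{Haas}, and interpolation can be inconsistent without such conditions \cite{RZ}. We use the same decomposition, but we deduce it from the solution of the learning problem. Touching forces each dual coefficient to depend essentially on its own sample alone. Under label noise, this is possible only if the Gram matrix has the above form. The resulting generalization theorem (Theorem \ref{thm:local}) assumes nothing about the kernel or the norm of the decision function.

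In Section \ref{sec:pre} we define the uncertainty sets, and in Section \ref{sec:contact} we describe their point of contact. Section \ref{sec:alg} gives the algorithm. Section \ref{sec:stat} contains the consistency theorem and its consequences, and Section \ref{sec:nec} contains the negative results. Section \ref{sec:con} concludes. Proofs are given in the Appendix.

We use the following notation. The indicator of a statement $S$ is $\ind{S}$. The Euclidean norm and the operator norm are written $\|\cdot\|$, and $\1$ is the vector of ones. The subscript $o\in\{p,n\}$ refers to the positive or the negative label. A vector $v\in\Rbb^m$ is called \emph{$\delta$-small} if $|v_i|>\delta$ for at most $\delta m$ indices.

\section{Preliminaries}
\label{sec:pre}

Let $P$ be a distribution on $\Xcal\times\{+1,-1\}$ with input marginal $P_X$, and put $\eta(x)=P(+1|x)$. The label probabilities are $\pi_p,\pi_n$, and the input distributions given the label are $P_p,P_n$. A decision function $f$ predicts $+1$ where $f\geq0$ and $-1$ elsewhere. Its error rate is $\Ecal(f)$, and $\Ecal^*$ is the Bayes risk.

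\subsection{Learning with uncertainty sets}

Let $T_1=\{(x_i,y_i):i=1,\ldots,m\}$ be i.i.d.\ samples. Let $M_o$ be the set of indices with label $o$, and $m_o=|M_o|$. Let $k$ be a kernel with reproducing kernel Hilbert space $\Hcal$.

A \emph{size functional} $\Phi$ assigns a value $\Phi(A)\in(-\infty,\infty]$ to each real random variable $A$ of mean one, and depends only on the law of $A$. We regard a weight vector $A^o=(A_i)_{i\in M_o}$ as a random variable by drawing $i$ uniformly from $M_o$. Given size functionals $\Phi_p,\Phi_n$, the uncertainty sets are
\begin{align}
 \Ucal_o[c]=\bigg\{\frac1{m_o}\sum_{i\in M_o}A_i\,k(\cdot,x_i)\ :\
 \frac1{m_o}\sum_{i\in M_o}A_i=1,\ \ \Phi_o(A^o)\leq c\bigg\}.
 \label{eqn:sets}
\end{align}
This is the permutation-invariant form of the vertex representation in \cite{KTS}.

\subsection{Definitions and assumptions}

\begin{assumption}[noisy labels]
\label{as:P}
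$\Xcal$ is a compact metric space, $P_X$ has no atoms, and $0<\eta<1$ almost surely.
\end{assumption}

A kernel is \emph{universal} if it is continuous and $\Hcal$ is dense in $C(\Xcal)$. Its Gram matrix at distinct points is nonsingular \cite{SC}. Under Assumption \ref{as:P}, the sets \eqref{eqn:sets} for the two labels are therefore almost surely disjoint, whatever their sizes are.

\begin{assumption}[smooth and strictly convex sets]
\label{as:Phi}
Each $\Phi\in\{\Phi_p,\Phi_n\}$ satisfies $\Phi(1)<\infty$ and the following conditions.
\begin{enumerate}
\item $\Phi$ is convex, and strictly convex where it is finite. If $\Ebb[\varphi(A')]\leq\Ebb[\varphi(A)]$ for all convex $\varphi$, then $\Phi(A')\leq\Phi(A)$.
\item Each level set $\{\Phi\leq c\}$ is uniformly integrable and closed under convergence in law. If $A_j\to A$ in probability, and $0\leq A_j\leq C(1+A')$ for a constant $C$ and some $A'\geq0$ with $\Phi(A')<\infty$, then $\Phi(A_j)\to\Phi(A)<\infty$.
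\item There is a function $g(t;A)$ of $t>0$ and the law of $A$, strictly increasing in $t$ and jointly continuous on each set $(0,\infty)\times\{\Phi\leq c\}$, such that
\[
 \frac{d}{ds}\Phi(A+sV)\Big|_{s=0}=\Ebb[g(A;A)V].
\]
This is required when $\Phi(A)<\infty$, $V$ is bounded with mean zero, and $V$ vanishes unless $A$ lies in some compact subset of $(0,\infty)$.
\end{enumerate}
\end{assumption}

By the first condition, conditional expectation does not increase $\Phi$. By the second, $\Phi$ is finite and continuous in law on the variables with values in a fixed interval $[0,R]$.

\begin{example}
\label{ex:sets}
The following functionals satisfy Assumption \ref{as:Phi}.
\begin{enumerate}
\item[(a)] $\Phi(A)=\Ebb[A^2]$. The set $\Ucal_o[c]$ is the covariance ellipsoid of radius $\sqrt{c-1}$ around the class mean, as in maximum margin MPM.
\item[(b)] $\Phi(A)=\Ebb[A^2]$ or $\Phi(A)=\Ebb[A\log A]$ for $A\geq0$, and $\Phi(A)=\infty$ otherwise. Up to a reparametrization of $c$, these give the sets of the truncated quadratic loss and the exponential loss in \cite{KTS}.
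\item[(c)] $\Phi(A)=\Ebb[A^2]+\Ebb\sqrt{1+(A-A')^2}$, where $A'$ is an independent copy of $A$. This functional is not additive over the samples.
\end{enumerate}
\end{example}

\section{Relation between Two Uncertainty Sets}
\label{sec:contact}

The population version of $\Ucal_o[c]$ consists of the points $\Ebb_{P_o}[a(x)k(\cdot,x)]$ such that $\Ebb_{P_o}[a]=1$ and $\Phi_o(a)\leq c$. Here $a$ is regarded as a random variable under $P_o$. Let
\[
 r=\frac{dP_p}{dP_n}=\frac{\pi_n}{\pi_p}\cdot\frac{\eta}{1-\eta}.
\]
We call a pair $(a_p,a_n)$ of mean-one functions \emph{balanced} if $a_pdP_p=a_ndP_n$, that is, $a_n=ra_p$. For a universal kernel, two weight functions represent the same point of $\Hcal$ exactly when they are balanced. Hence the next definition does not involve the kernel.

\begin{definition}
Let $c=(c_p,c_n)$ satisfy $\Phi_o(1)<c_o<\infty$ for both labels. The sets are \emph{separated} at $c$ if no balanced pair satisfies $\Phi_o(a_o)\leq c_o$ for both labels. They \emph{overlap} at $c$ if some balanced pair satisfies both inequalities strictly. Otherwise they \emph{touch} at $c$.
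\end{definition}

The following lemma describes the point of contact. Its monotonicity statement resembles that of least favorable pairs in robust testing \cite{HS}. The proof is in Appendix \ref{app:contact}.

\begin{lemma}
\label{lem:contact}
Suppose that Assumptions \ref{as:P} and \ref{as:Phi} hold and that the sets touch at $c$. Then exactly one balanced pair satisfies $\Phi_o(a_o)\leq c_o$ for both labels. It satisfies $\Phi_o(a_o)=c_o$. Outside a null set, we have $a_o>0$ and
\[
 \eta(x)<\eta(x')\ \Longrightarrow\ a_p(x)>a_p(x')\ \text{ and }\ a_n(x)<a_n(x').
\]
\end{lemma}

\begin{example}[ellipsoids]
\label{ex:ell}
Let $\Phi_o(A)=\Ebb[A^2]$, with or without the constraint $A\geq0$. Put $\Gamma=\Ebb[\eta(1-\eta)]$. For a balanced pair, write $a_odP_o=q\,dP_X$. The Cauchy--Schwarz inequality gives
\begin{align}
 \frac{\Phi_p(a_p)}{\pi_p}+\frac{\Phi_n(a_n)}{\pi_n}
 \geq\Ebb\Big[\frac{q^2}{\eta(1-\eta)}\Big]\geq\frac1\Gamma ,
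 \label{eqn:CS}
\end{align}
with equality throughout exactly when $q=\eta(1-\eta)/\Gamma$. If $\eta$ is not constant, the sets therefore touch at
\begin{align}
 c_p=\frac{\pi_p\,\Ebb[\eta(1-\eta)^2]}{\Gamma^2},\qquad
 c_n=\frac{\pi_n\,\Ebb[\eta^2(1-\eta)]}{\Gamma^2}.
 \label{eqn:sizes}
\end{align}
\end{example}

\section{Kernel-based Learning Algorithm}
\label{sec:alg}

We study the plain minimum distance method. As in \cite{KTS}, the bias is fitted on a second i.i.d.\ sample $T_2$, independent of $T_1$.

\begin{description}
\item[Inputs.] The samples $T_1,T_2$, a kernel $k$, and sizes $\hc_o\geq\Phi_o(1)$. The sizes are constants or measurable functions of $T_1$.
\item[Step 1.] Find the nearest points $\widehat z_p\in\Ucal_p[\hc_p]$ and $\widehat z_n\in\Ucal_n[\hc_n]$. Denote their weights by $\hA_i$, and put $\hf=\widehat z_p-\widehat z_n$.
\item[Step 2.] Let $\widetilde b$ minimize the error rate of $\hf+b$ on $T_2$.
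\item[Output.] The decision function $\hf+\widetilde b$.
\end{description}

Throughout, both sample sizes tend to infinity. Given $T_1$, the classifiers considered in Step 2 have VC dimension at most one. Hence
\begin{align}
 \Ecal(\hf+\widetilde b)-\inf_b\Ecal(\hf+b)\to0\quad\text{in probability},
 \label{eqn:bias}
\end{align}
and it remains to analyze Step 1.

\section{Statistical Properties of the Learning Algorithm}
\label{sec:stat}

We first show that touching determines the weights. We then show how weights and fitted values determine the predictions at new inputs.

\subsection{Convergence of the weights}

\begin{lemma}
\label{lem:weights}
Suppose that Assumptions \ref{as:P} and \ref{as:Phi} hold, that $k$ is universal, that the sets touch at $c$, and that $\hc\to c$ in probability. Let $(a_p,a_n)$ be the pair in Lemma \ref{lem:contact}. For every $\delta>0$, the vector with entries $\hA_i-a_o(x_i)$, $i\in M_o$, $o\in\{p,n\}$, is $\delta$-small with probability tending to one.
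\end{lemma}

The proof is in Appendix \ref{app:weights}. The lemma does not by itself identify the classifier. The limiting weights are balanced, so they represent the zero function, and the direction of $\hf$ depends on the small errors that the lemma ignores.

\subsection{From training samples to new inputs}

Fix measurable functions $\bar u(x,y)$ and $\bar f(x,y)$ such that $\bar u(x,+1)\neq\bar u(x,-1)$ almost surely. Define $h$ and $d$ by the two linear equations
\begin{align}
 \bar f(x,y)=h(x)+d(x)\,\bar u(x,y),\qquad y=\pm1.
 \label{eqn:hd}
\end{align}

\begin{definition}
An expansion $f=\tau\sum_{i=1}^mu_ik(\cdot,x_i)+b$, with $\tau\geq0$, is \emph{$\delta$-local} if both of the vectors
\[
 \big(u_i-\bar u(x_i,y_i)\big)_{i\leq m},\qquad \big(f(x_i)-\bar f(x_i,y_i)\big)_{i\leq m}
\]
are $\delta$-small.
\end{definition}

The scale $\tau$, the bias $b$ and the exceptional entries are unrestricted.

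\begin{theorem}
\label{thm:local}
Suppose that $0<\eta<1$ almost surely. For every $\eps>0$ there are $\delta>0$ and a sequence $\eps_m\to0$ with the following property. For every measurable positive semidefinite kernel $k$, and every measurable rule that chooses $(\tau,u,b)$ from $T_1$,
\[
 \Pr\big(f\text{ is $\delta$-local and }P_X(|f-h|>\eps)>\eps\big)\leq\eps_m.
\]
If $P_X(d<0)>0$, then $\delta$ and $\eps_m$ can be chosen so that $\Pr(f\text{ is $\delta$-local})\leq\eps_m$.
\end{theorem}

The proof is in Appendix \ref{app:local}. In \eqref{eqn:hd}, the term $d\,\bar u$ is the effect of a sample on its own fitted value. The theorem says that this term disappears at a new input and that nothing else takes its place. Since $\delta$ and $\eps_m$ do not depend on $k$, the kernel may change with $m$.

\subsection{Convergence to Bayes risk}

We now state the main theorem. It is proved in Appendix \ref{app:main}.

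\begin{theorem}
\label{thm:main}
Suppose that Assumptions \ref{as:P} and \ref{as:Phi} hold and that the sets touch at $c$. For every universal kernel, and all sizes such that $\hc\to c$ in probability, $\Ecal(\hf+\widetilde b)$ converges to $\Ecal^*$ in probability.
\end{theorem}

We give two consequences, whose proofs are in Appendix \ref{app:cor}. The first removes both the knowledge of $c$ and the noise assumption. Let $\Xcal$ be a compact subset of a Euclidean space. Flip each label of $T_1$ independently with probability $1/4$, and use the flipped labels from then on. Let $S_o$ be the fraction of the $m$ samples that have label $o$ and whose two nearest neighbors both have the other label. Put
\begin{align}
 \hc_o=\max\Big\{1,\ \frac{m_o}{m}\cdot\frac{S_o}{(S_p+S_n)^2}\Big\},
 \label{eqn:nn}
\end{align}
with $0/0=0$. Any fixed flip probability in $(0,1/2)$ would serve equally well.

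\begin{corollary}
\label{cor:free}
Use the ellipsoids of Example \ref{ex:sets}(a) with the sizes \eqref{eqn:nn}. Then $\Ecal(\hf+\widetilde b)\to\Ecal^*$ in probability, for every universal kernel and every $P$ whose input marginal has no atoms.
\end{corollary}

The second consequence concerns the hard-margin SVM, whose uncertainty sets are the full convex hulls. Normalize its dual coefficients $\alpha_i\geq0$ so that they sum to one within each label.

\begin{corollary}
\label{cor:hard}
Under Assumption \ref{as:P}, for every universal kernel,
\[
 \liminf_{m\to\infty}\ m\sum_{i=1}^m\alpha_i^2\geq\frac1\Gamma\quad\text{almost surely}.
\]
If $m\sum_i\alpha_i^2\to1/\Gamma$ in probability, then the hard-margin SVM with the bias of Step 2 is Bayes consistent.
\end{corollary}

The ratio $(\sum_i\alpha_i)^2/(m\sum_i\alpha_i^2)$ is an effective fraction of support vectors, and $2\Gamma$ is the limiting error of the nearest neighbor rule \cite{CH}. Thus the effective fraction is asymptotically at most twice that error, and reaching this maximum implies consistency. Classical bounds reward few support vectors \cite{Vapnik}. That good generalization can coexist with many of them was shown for high-dimensional linear models in \cite{HMX}. Appendix \ref{app:nu} gives a kernel for which the maximum is reached along a subsequence, so Theorem \ref{thm:main} does cover functions $\hf$ that separate the noisy sample.

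\section{Necessity of the Conditions}
\label{sec:nec}

No other fixed sizes have the property in Theorem \ref{thm:main}.

\begin{theorem}
\label{thm:converse}
Suppose that Assumptions \ref{as:P} and \ref{as:Phi} hold, and that $\{\eta>1/2\}$ and $\{\eta<1/2\}$ both have positive probability. If the sets are separated or overlap at $c$, then there are a universal kernel and $\eps>0$ such that, with $\hc=c$,
\[
 \Pr\Big(\inf_b\Ecal(\hf+b)\geq\Ecal^*+\eps\Big)\geq\frac12
 \quad\text{for infinitely many }m.
\]
\end{theorem}

The reduced convex hulls of $\nu$-SVM have corners and flat faces, so they violate Assumption \ref{as:Phi}. Their population versions meet if and only if some probability measure lies below both $(2/\nu)\pi_pP_p$ and $(2/\nu)\pi_nP_n$. This happens exactly when $\nu\leq2\Ecal^*$. The touching value is thus the endpoint of the range treated in \cite{St03}.

\begin{theorem}
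\label{thm:nu}
There are a distribution satisfying Assumption \ref{as:P}, with $\eta\in\{1/3,2/3\}$, and a universal kernel such that $\nu$-SVM with $\nu=2\Ecal^*$ satisfies
\[
 \Pr\Big(\inf_b\Ecal(\hf+b)\geq\Ecal^*+\frac1{150}\Big)\geq\frac13
 \quad\text{for infinitely many }m.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:neg}.

\section{Conclusion}
\label{sec:con}

For smooth and strictly convex uncertainty sets under label noise, contact of the population sets is necessary and sufficient for the minimum distance method to be consistent with all universal kernels. Neither a revision of the sets nor a bound on the norm of the decision function is needed.

Our results give no rate of convergence. The kernels in Section \ref{sec:nec} are constructed for the purpose, and a particular kernel may be consistent at other sizes as well. In particular, Theorem \ref{thm:nu} says nothing about $\nu$-SVM with the Gaussian kernel.

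\appendix

\section{Proof of Lemma \ref{lem:contact}}
\label{app:contact}

Call a balanced pair feasible if $\Phi_o(a_o)\leq c_o$ for both labels, and let $(a_p,a_n)$ be feasible. Suppose that $\Phi_n(a_n)<c_n$. Put $a_p'=\ind{r\leq R}/P_p(r\leq R)$ and $a_n'=ra_p'$. Then $\Phi_n(a_n')$ is finite, and $\Phi_p(a_p')\to\Phi_p(1)<c_p$ as $R\to\infty$. Mixing a small amount of this pair into $(a_p,a_n)$ makes both inequalities strict, which contradicts touching. The same argument applies with the labels exchanged. Hence every feasible pair has $\Phi_o(a_o)=c_o$, and strict convexity gives uniqueness.

Next suppose that $\{a_p\leq0\}$ has positive probability. Choose sets $B_1\subset\{a_p\leq0\}$ and $B_2\subset\{a_p\geq1/2\}$ of positive probability on which $1/R\leq r\leq R$. Put
\[
 v_p=\frac{\ind{x\in B_1}}{P_p(B_1)}-\frac{\ind{x\in B_2}}{P_p(B_2)},\qquad v_n=rv_p.
\]
For small $s>0$, passing from $a_o$ to $a_o+sv_o$ moves values toward $t_0=1/(4R)$ without crossing it. Thus $\varphi(a_o+sv_o)-\varphi(a_o)\leq\varphi'(t_0)sv_o$ for every convex $\varphi$, where $\varphi'$ is a subgradient. The right side has mean zero under $P_o$. So the new pair is feasible, contrary to uniqueness. Hence $a_p>0$ and $a_n>0$.

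Write $g_o(t)=g_o(t;a_o)$, where $g_o(\cdot\,;\cdot)$ is the derivative of $\Phi_o$ in Assumption \ref{as:Phi}. Consider the linear space of bounded functions $v$ with $\Ebb_{P_p}[v]=0$ that are supported on $\{a_p,a_n\in[1/R,R]\}$ for some $R$. Along the balanced direction $(v,rv)$, the derivatives of $\Phi_p$ and $\Phi_n$ are
\[
 \Ebb_{P_p}[g_p(a_p)v]\quad\text{and}\quad\Ebb_{P_p}[g_n(a_n)v].
\]
Since $\Phi_o(a_o)>\Phi_o(1)$, neither $a_o$ is constant, so both linear functionals are nonzero. By touching, no $v$ makes both negative. Therefore one is a negative multiple of the other, and $g_n(a_n)+\kappa g_p(a_p)$ is almost surely constant for some $\kappa>0$.

Let $\eta(x)<\eta(x')$. If $a_p(x)\leq a_p(x')$, then $a_n=ra_p$ gives $a_n(x)<a_n(x')$, which contradicts this constancy. So $a_p(x)>a_p(x')$, and the constancy then gives $a_n(x)<a_n(x')$. \qed

\section{Proof of Lemma \ref{lem:weights}}
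\label{app:weights}

We realize $T_1$ as the initial segment of one infinite i.i.d.\ sequence.

\begin{lemma}
\label{lem:limit}
Almost surely the following holds. Suppose that along a subsequence we are given weights with $\limsup\Phi_o(A^o)\leq c_o<\infty$ for both labels. Along a further subsequence, $(x_i,A_i)$ with $i$ uniform on $M_o$ converges in law to a pair $(X_o,W_o)$ with $X_o\sim P_o$. The function $\bar a_o(x)=\Ebb[W_o|X_o=x]$ satisfies $\Phi_o(\bar a_o)\leq\Phi_o(W_o)\leq c_o$, and
\[
 \frac1{m_o}\sum_{i\in M_o}A_if(x_i)\to\Ebb_{P_o}[\bar a_of]\quad\text{for all }f\in C(\Xcal).
\]
If $k$ is universal and the distance between the two corresponding points of $\Hcal$ tends to zero, then $(\bar a_p,\bar a_n)$ is balanced.
\end{lemma}

\begin{proof}
The empirical law of the inputs with label $o$ converges weakly to $P_o$. Uniform integrability of the weights gives tightness and the displayed limit. Closedness of the level sets gives $\Phi_o(W_o)\leq c_o$. If the distance tends to zero, the displayed limits for the two labels agree on $\Hcal$, and hence on $C(\Xcal)$.
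\end{proof}

To prove Lemma \ref{lem:weights}, we may pass to a subsequence on which $\hc\to c$ almost surely. Fix $\eps\in(0,1)$. Let $a_o'$ be a conditional expectation of $a_o$ on a finite partition, within $\eps$ of $a_o$ in $L_1(P_o)$. The function $a_o''=(1-\eps)a_o'+\eps$ is positive and bounded, lies within $3\eps$ of $a_o$, and has $\Phi_o(a_o'')<c_o$. The weights $a_o''(x_i)$, divided by their mean over $M_o$, are therefore feasible for large $m$. By the law of large numbers in $\Hcal$ and the balance of $(a_p,a_n)$,
\[
 \limsup\|\hf\|_\Hcal\leq6\eps\sup_x\sqrt{k(x,x)}.
\]
Hence $\|\hf\|_\Hcal\to0$.

Apply Lemma \ref{lem:limit} to the optimal weights. Lemma \ref{lem:contact} gives $\bar a_o=a_o$. If $W_o\neq a_o(X_o)$ with positive probability, then $(W_o+a_o(X_o))/2$ has size less than $c_o$. Its conditional expectation given $X_o$ is $a_o(X_o)$, which has size $c_o$. This is impossible. Thus $(x_i,\hA_i)$ converges in law to $(X_o,a_o(X_o))$.

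For any fixed continuous $\psi$, the triangle inequality and the law of large numbers now give
\[
 \limsup\frac1{m_o}\sum_{i\in M_o}\min\{1,|\hA_i-a_o(x_i)|\}\leq2\,\Ebb_{P_o}|a_o-\psi|.
\]
The right side can be made arbitrarily small. \qed

\section{Proof of Theorem \ref{thm:local}}
\label{app:local}

Here ``with high probability'' means with probability tending to one uniformly in $k$. Write $\bar u_i=\bar u(x_i,y_i)$ and $h_i=h(x_i)$. Let $K$ be the Gram matrix, and put
\[
 N_\tau=\tau K-\mathrm{diag}(d(x_i)).
\]
A symmetric matrix is called \emph{$\beta$-negligible} if at most $\beta m$ of its eigenvalues exceed $\beta$ in absolute value. Such a matrix is the sum of a matrix of norm at most $\beta$ and a matrix of rank at most $\beta m$.

By \eqref{eqn:hd},
\[
 (N_\tau u)_i+b-h_i=\big(f(x_i)-\bar f(x_i,y_i)\big)-d(x_i)(u_i-\bar u_i).
\]
Given $\gamma\in(0,1)$, choose $R$ so that one of $|\bar u(x,\pm1)|$, $|h(x)|$, $|d(x)|$ exceeds $R$ with probability less than $\gamma/2$. Suppose that $\delta\leq\gamma/(R+4)$. With high probability, every $\delta$-local expansion then has an index set $J$ with $|J|\leq\gamma m$ such that
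\begin{align}
 |u_i-\bar u_i|\leq\gamma,\quad |(N_\tau u)_i+b-h_i|\leq\gamma,\quad
 |\bar u(x_i,\pm1)|\leq R,\quad|h_i|\leq R\qquad(i\notin J).
 \label{eqn:J}
\end{align}

\subsection{Label noise determines the Gram matrix}

\begin{lemma}
\label{lem:gram}
For every $\beta\in(0,1)$ there is $\delta>0$ such that, with high probability, $N_\tau$ is $\beta$-negligible for every $\delta$-local expansion.
\end{lemma}

\begin{proof}
Call an index regular if $\kappa\leq\eta(x_i)\leq1-\kappa$ and $\kappa\leq|\bar u(x_i,+1)-\bar u(x_i,-1)|\leq1/\kappa$. Choose $\kappa\in(0,1/2)$ so that, with high probability, at most $\beta m/4$ indices are irregular. We condition on the inputs, so that only the labels are random. The constant $\gamma$ will be chosen small in terms of $\beta$ and $\kappa$.

Call $\tau$ bad if $N_\tau$ is not $\beta$-negligible. We consider only sets $J$ with $|J|\leq\gamma m$ that satisfy the last two bounds in \eqref{eqn:J}. Let $\Rbb^J$ be the space of vectors supported on $J$, and define the subspace
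\[
 S_{J,\tau}=\{(u+s,\ N_\tau u+b\1+s'):u\in\Rbb^m,\ b\in\Rbb,\ s,s'\in\Rbb^J\}\subset\Rbb^{2m}.
\]
By \eqref{eqn:J}, a local expansion places the vector $(\bar u,h)$ within $\gamma\sqrt{2m}$ of $S_{J,\tau}$.

\emph{Fixed $J$ and bad $\tau$.} We claim that for small $\gamma$ and large $m$,
\begin{align}
 \Pr\big(\mathrm{dist}((\bar u,h),S_{J,\tau})\leq2\gamma\sqrt m\big)\leq4e^{-c_0m},
 \label{eqn:smallball}
\end{align}
where $c_0>0$ depends only on $\beta$ and $\kappa$. On this event,
\[
 \bar u=u+s+e,\qquad h=N_\tau u+b\1+s'+e',\qquad\|e\|,\|e'\|\leq2\gamma\sqrt m.
\]
Let $\Pi$ be the spectral projection of $N_\tau$ for the eigenvalues exceeding $\beta$ in absolute value. Let $Q$ be the inverse of $N_\tau$ on the range of $\Pi$, extended by zero. Then $QN_\tau=\Pi$ and $\|Q\|\leq1/\beta$, so
\[
 \Pi\bar u-Qh=\Pi s-Q(b\1+s')+\Pi e-Qe'.
\]
Let $\Pi'$ be the projection onto the orthogonal complement of $\Pi\Rbb^J+Q\Rbb^J+\Rbb Q\1$ within the range of $\Pi$. Its rank is at least $\beta m-2\gamma m-1\geq\beta m/2$. On the event in \eqref{eqn:smallball},
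\begin{align}
 Y:=\|\Pi'\bar u-\Pi'Qh\|\leq2\gamma(1+1/\beta)\sqrt m.
 \label{eqn:Y}
\end{align}

Neither $\Pi'$ nor $Qh$ depends on the labels. Condition also on the irregular labels. The remaining $\bar u_i$ are independent with variance at least $\kappa^3/2$, and $0\leq\Pi'_{ii}\leq1$. Hence
\[
 \Ebb[Y^2]\geq\frac{\kappa^3}{2}\sum_{i\text{ regular}}\Pi'_{ii}\geq\frac{\kappa^3\beta m}{8}.
\]
With the regular labels coded as $0$ and $1$, $Y$ is a convex and $(1/\kappa)$-Lipschitz function of them. Talagrand's inequality \cite{Tal} for convex Lipschitz functions of independent $[0,1]$-valued variables gives
\[
 \Pr(|Y-\mathrm{median}(Y)|\geq t)\leq4\exp(-\kappa^2t^2/4).
\]
This way of bounding a distance to a subspace is standard in random matrix theory \cite{TV}. It follows that the median is at least $\sqrt{\kappa^3\beta m/8}-4/\kappa$. For small $\gamma$ and large $m$, the bound in \eqref{eqn:Y} is less than half of this value. This proves \eqref{eqn:smallball}.

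\emph{All bad $\tau$.} For fixed $J$, the space $S_{J,\tau}$ is spanned by $O(m)$ vectors that are affine in $\tau$. Choose a subfamily that is a basis at some $\tau$ where the dimension is maximal. Its Gram determinant is a nonzero polynomial of degree $O(m)$. Away from the roots, each entry of the projection onto $S_{J,\tau}$ is a rational function of degree $O(m)$ with values in $[-1,1]$. Such a function has total variation $O(m)$. So the projections lie on a curve of length $O(m^3)$, apart from $O(m)$ exceptional ones. Consequently, $O(m^4)$ bad values of $\tau$ give a $(1/m)$-net, in operator norm, for the projections at all bad values.

Setting the $J$-coordinates of $\bar u$ and $h$ to zero does not change the distance to $S_{J,\tau}$, and leaves a vector of norm at most $R\sqrt{2m}$. Moving $\tau$ to the net thus changes the distance by at most $R\sqrt{2/m}$. A local expansion with a bad $\tau$ therefore implies the event in \eqref{eqn:smallball} for some $J$ and some point of the net. There are at most $(e/\gamma)^{\gamma m}$ sets $J$. Choosing $\gamma\log(e/\gamma)<c_0/2$ and taking a union bound completes the proof.
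\end{proof}

\subsection{Extension to unseen inputs}

Draw further independent inputs $x_{m+1},\ldots,x_{2m}$. Let $\widetilde K$ and $\widetilde N_\tau$ be the corresponding $2m\times2m$ matrices.

\begin{lemma}
\label{lem:double}
With high probability, $\widetilde N_\tau$ is $150\beta$-negligible for every $\tau$ such that $N_\tau$ is $\beta$-negligible.
\end{lemma}

\begin{proof}
For an index set $I$ of size $m$, let $n_I(\tau)$ count the eigenvalues greater than $\beta$ of the principal submatrix of $\widetilde N_\tau$ on $I$. It is non-decreasing in $\tau$, because $\widetilde K$ is positive semidefinite. By interlacing, replacing one input changes it by at most one. Its mean does not depend on $I$.

Let $\mathcal T=\{\tau:\Ebb[n_I(\tau)]>2\beta m\}$. By monotonicity, $\inf_{\tau\in\mathcal T}n_I(\tau)$ has mean at least $2\beta m$, and $\sup_{\tau\notin\mathcal T}n_I(\tau)$ has mean at most $2\beta m$. If either range of $\tau$ is empty, that variable is not needed. Both variables have bounded differences. By McDiarmid's inequality, with high probability the first exceeds $\beta m$ for $I=\{1,\ldots,m\}$, and the second is at most $3\beta m$ for any given $I$. On this event, if $N_\tau$ is $\beta$-negligible, then $\tau\notin\mathcal T$ and $n_I(\tau)\leq3\beta m$.

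The same argument applies to the eigenvalues less than $-\beta$, whose number is non-increasing in $\tau$. So the submatrix on $I$ is a matrix of norm at most $\beta$ plus a matrix of rank at most $6\beta m$.

Split the $2m$ indices into five blocks of size at most $m/2$. Any two blocks lie in a set $I$ of size $m$. Hence each of the $25$ blocks of $\widetilde N_\tau$ has such a decomposition. Assembling them gives norm at most $5\beta$ and rank at most $150\beta m$.
\end{proof}

\subsection{Symmetrization}

We finish with the double sample argument \cite{Vapnik}. Given $\eps$, let $\gamma\leq\eps/32$ be a small constant, specified below, with $R$ as in \eqref{eqn:J}. Choose $\beta'\leq\gamma$ such that $16\beta'^2(R+1)^2\leq\gamma\eps^2$. Take $\delta$ small enough for \eqref{eqn:J} and for Lemma \ref{lem:gram} with $\beta=\beta'/150$.

If $P_X(|f-h|>\eps)>\eps$, then for large $m$, with conditional probability at least $1/2$, at least $\eps m/2$ of the new inputs satisfy $|f-h|>\eps$. By Lemmas \ref{lem:gram} and \ref{lem:double}, it suffices to bound the probability that this happens while \eqref{eqn:J} holds and $\widetilde N_\tau$ is $\beta'$-negligible. We may assume $\tau\leq\tau_{\max}$, because our bound will not depend on $\tau_{\max}$.

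Condition on the unordered collection of the $2m$ inputs. The training indices then form a uniformly random subset $I$ of size $m$. Let $\tau_1$ and $\tau_2$ be the smallest and largest values in $[0,\tau_{\max}]$ at which $\widetilde N_\tau$ is $\beta'$-negligible. For $\tau$ between them, $\widetilde N_\tau$ is a convex combination of $\widetilde N_{\tau_1}$ and $\widetilde N_{\tau_2}$. It is therefore a matrix of norm at most $\beta'$ plus a matrix with range in a space $V_0$ of dimension at most $2\beta'm$. The space $V_0$ depends on neither $\tau$ nor $I$.

Extend $u$ by zero outside $I$. Outside $J$, its entries are bounded by $R+1$. Hence
\[
 \widetilde N_\tau u+b\1=v+e,\qquad
 v\in V_J:=V_0+\Rbb^J+\widetilde K\Rbb^J+\Rbb\1,\qquad
 \|e\|\leq\beta'(R+1)\sqrt m.
\]
For large $m$ we have $\dim V_J\leq5\gamma m$. At most $\gamma m$ entries of $e$ exceed $\eps/4$ in absolute value. Put $Z=\{i:|v_i-h_i|>\eps/2\}$. By \eqref{eqn:J}, $|Z\cap I|\leq2\gamma m$. For $i\notin I$ we have $(\widetilde N_\tau u)_i+b=f(x_i)$, so $|Z|\geq\eps m/2-\gamma m$. Consequently,
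\begin{align}
 |Z|\geq\eps m/4\quad\text{and}\quad|Z\cap I|\leq|Z|/4.
 \label{eqn:Z}
\end{align}

For a fixed set $Z$, Hoeffding's inequality for sampling without replacement bounds the probability of \eqref{eqn:Z} by $e^{-\eps m/32}$. For each sign, the sets $\{i:\pm(v_i-h_i)>\eps/2\}$ with $v\in V_J$ have VC dimension at most $\dim V_J$. By Sauer's lemma and a count of the sets $J$, there are at most $\exp(C\gamma\log(1/\gamma)m)$ possible sets $Z$, where $C$ is an absolute constant. This family does not depend on $I$. Choosing $C\gamma\log(1/\gamma)<\eps/64$ proves the first assertion.

Finally, if $P_X(d<0)>0$, choose $\beta$ such that $P_X(d<-\beta)>\beta$. Since $\tau K$ is positive semidefinite, with high probability every $N_\tau$ has more than $\beta m$ eigenvalues greater than $\beta$. Lemma \ref{lem:gram} gives the second assertion. \qed

\section{Proof of Theorem \ref{thm:main}}
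\label{app:main}

\emph{Fitted values.} The nearest point weights minimize $\sum_{i\in M_p}A_i\hf(x_i)$ and maximize $\sum_{i\in M_n}A_i\hf(x_i)$ over the feasible weights. Consider perturbations of mean zero that are supported on the strictly positive weights of one label. With probability tending to one these weights are not all equal, by Lemma \ref{lem:weights}, because $a_o$ is positive and not constant. The derivative of $\Phi_o$ is then a nonzero linear functional of the perturbation, and every direction on which it is negative is feasible. Hence there are $t_p,t_n\geq0$ and $b_p,b_n\in\Rbb$ such that, whenever $\hA_i>0$,
\begin{align}
 \hf(x_i)=\begin{cases}
 b_p-t_p\,g_p(\hA_i;\hA^p),&i\in M_p,\\
 b_n+t_n\,g_n(\hA_i;\hA^n),&i\in M_n.
 \end{cases}
 \label{eqn:KKT}
\end{align}

Put $s=\max\{|b_p-b_n|,t_p,t_n\}$. We check that $s>0$. Suppose that $t_p=t_n=0$. Exchanging two weights of the same label preserves feasibility. So the indices with $\hA_i\leq0$ have $\hf(x_i)\geq b_p$ on $M_p$ and $\hf(x_i)\leq b_n$ on $M_n$. It follows that
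\[
 0<\|\hf\|_\Hcal^2=\frac1{m_p}\sum_{i\in M_p}\hA_i\hf(x_i)-\frac1{m_n}\sum_{i\in M_n}\hA_i\hf(x_i)\leq b_p-b_n.
\]

\emph{Locality.} The function $f=(\hf-b_n)/s$ is an expansion with $\tau=1/(ms)$ and $u_i=y_i\hA_im/m_o$ for $i\in M_o$. The vector $\widehat\theta=(b_p-b_n,t_p,t_n)/s$ lies in the compact set
\[
 \Theta=\{(\theta_0,\theta_p,\theta_n):\theta_p,\theta_n\geq0,\ \max\{|\theta_0|,\theta_p,\theta_n\}=1\}.
\]
With $g_o(t)=g_o(t;a_o)$, define
\begin{align*}
 \bar u(x,+1)&=a_p(x)/\pi_p,&\bar f_\theta(x,+1)&=\theta_0-\theta_p\,g_p(a_p(x)),\\
 \bar u(x,-1)&=-a_n(x)/\pi_n,&\bar f_\theta(x,-1)&=\theta_n\,g_n(a_n(x)).
\end{align*}
All but an arbitrarily small fraction of the values $a_o(x_i)$ lie in a compact subset of $(0,\infty)$. Lemma \ref{lem:weights}, \eqref{eqn:KKT} and the joint continuity of $g_o$ show that, for every $\delta>0$, $f$ is $\delta$-local with respect to $(\bar u,\bar f_{\widehat\theta})$ with probability tending to one.

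\emph{The possible limits.} Fix $\theta\in\Theta$, and let $h_\theta,d_\theta$ be given by \eqref{eqn:hd}. Write $F_\pm=\bar f_\theta(\cdot,\pm1)$. Balance means that $\Ebb[\bar u(x,y)|x]=0$. Therefore
\[
 h_\theta=\eta F_++(1-\eta)F_-.
\]
Suppose that $d_\theta\geq0$ almost surely, which is equivalent to $F_+\geq F_-$. For $\eta(x)<\eta(x')$,
\begin{align*}
 h_\theta(x')-h_\theta(x)={}&\eta(x)\big(F_+(x')-F_+(x)\big)+(1-\eta(x))\big(F_-(x')-F_-(x)\big)\\
 &+(\eta(x')-\eta(x))\big(F_+(x')-F_-(x')\big).
\end{align*}
By Lemma \ref{lem:contact}, all three terms are non-negative. The first is positive if $\theta_p>0$, and the second is positive if $\theta_n>0$. Otherwise $\theta_0=1$, and the third is positive. So $h_\theta$ is strictly increasing in $\eta$.

In particular, the values of $h_\theta$ on $\{\eta>1/2\}$ lie above those on $\{\eta<1/2\}$, and a common endpoint of the two ranges is an atom for at most one of them. Given $\eps>0$, we can thus choose a level $l$ and $\eps'\in(0,\eps)$ such that
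\[
 P_X(\eta>1/2,\ h_\theta\leq l+\eps')+P_X(\eta<1/2,\ h_\theta\geq l-\eps')\leq\eps.
\]
Then $P_X(|f-h_\theta|>\eps')\leq\eps'$ implies $\Ecal(f-l)\leq\Ecal^*+2\eps$. By Theorem \ref{thm:local}, there is $\delta_\theta>0$ such that
\begin{align}
 \Pr\Big(f\text{ is $\delta_\theta$-local for }(\bar u,\bar f_\theta)\text{ and }\inf_b\Ecal(\hf+b)>\Ecal^*+2\eps\Big)\to0.
 \label{eqn:theta}
\end{align}
If instead $P_X(d_\theta<0)>0$, then \eqref{eqn:theta} follows from the second assertion of that theorem.

\emph{Compactness.} Each $\theta$ has a neighborhood $O_\theta$ such that
\[
 P\Big(\sup_{\theta'\in O_\theta}|\bar f_{\theta'}-\bar f_\theta|>\delta_\theta/2\Big)<\delta_\theta/2.
\]
Finitely many of these neighborhoods cover $\Theta$. With probability tending to one, $f$ is $\delta_\theta$-local for $(\bar u,\bar f_\theta)$ for one of their centers $\theta$. The theorem follows from \eqref{eqn:theta} and \eqref{eqn:bias}. \qed

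\section{Proofs of Corollaries \ref{cor:free} and \ref{cor:hard}}
\label{app:cor}

If $\eta$ is constant, a constant classifier is optimal, and consistency follows from \eqref{eqn:bias}. In the claims of consistency we may therefore assume that $\eta$ is not constant.

For Corollary \ref{cor:free}, flipping replaces $\eta$ by $1/4+\eta/2$. This ensures Assumption \ref{as:P} and halves the excess error of every classifier. So it suffices to treat the flipped distribution, whose conditional probability we again denote by $\eta$. In a Euclidean space, each point is among the two nearest neighbors of a bounded number of other points, and the average distance to these neighbors tends to zero \cite[Chapters 5 and 11]{DGL}. Approximating $\eta$ in $L_1(P_X)$ by continuous functions, we see that the conditional mean of $S_p$ given the inputs converges to $\Ebb[\eta(1-\eta)^2]$. Changing one label changes $S_p$ by $O(1/m)$, so $S_p$ has the same limit in probability. Likewise $S_n\to\Ebb[\eta^2(1-\eta)]$. The two limits sum to $\Gamma$. Hence \eqref{eqn:nn} converges to \eqref{eqn:sizes}, and Theorem \ref{thm:main} applies.

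For Corollary \ref{cor:hard}, take the quadratic functional of Example \ref{ex:sets}(b). Put $A_i=m_o\alpha_i$ and $\hc_o=\Phi_o(A^o)$. Then
\[
 m\sum_i\alpha_i^2=\frac m{m_p}\hc_p+\frac m{m_n}\hc_n.
\]
Weights proportional to $1-\eta$ on $M_p$ and to $\eta$ on $M_n$ show that the distance between the convex hulls tends to zero almost surely. By Lemma \ref{lem:limit}, every finite limit point of $\hc$ dominates the sizes of a balanced pair. Now \eqref{eqn:CS} gives the lower bound. Its equality case shows that $m\sum_i\alpha_i^2\to1/\Gamma$ forces $\hc$ to converge to \eqref{eqn:sizes}. The nearest points of the convex hulls belong to the subsets $\Ucal_o[\hc_o]$, so they are also the nearest points of these subsets. Theorem \ref{thm:main} applies. \qed

\section{Proofs of Theorems \ref{thm:converse} and \ref{thm:nu}}
\label{app:neg}

Let $E_\pm\subset\{\pm(2\eta-1)\geq\zeta\}$, where $\zeta>0$. We call $f$ \emph{$q$-inverted} if for some level $l$,
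\[
 P_X(E_+\cap\{f<l\})>q\quad\text{and}\quad P_X(E_-\cap\{f>l\})>q.
\]
Every bias then gives the wrong Bayes label to one of these two sets, so $\inf_b\Ecal(f+b)\geq\Ecal^*+\zeta q$. Being $q$-inverted is an open condition in the supremum norm.

We build some kernels in stages. For a fixed sample with a nonsingular Gram matrix, the nearest point weights uniquely minimize a strictly convex quadratic function on a compact set. So the weights and $\hf$ are continuous under uniform perturbations of the kernel. Suppose that, at one sample size, the Gram matrix is nonsingular and an open condition holds with probability greater than $p_0$. Then the same is true for all sufficiently close kernels. If each stage adds an arbitrarily small kernel and secures the condition at a new, larger sample size, we can therefore make the sum converge uniformly and retain the condition at all these sizes.

\subsection{Separated sets}

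The set $\{a\in L_1(P_o):\Ebb_{P_o}[a]=1,\ \Phi_o(a)\leq c_o\}$ is convex, closed and uniformly integrable, and hence weakly compact. The two corresponding sets of signed measures are thus disjoint, convex and weak$^*$ compact. By the Hahn--Banach theorem, there is $\psi\in C(\Xcal)$ with $|\psi|\leq1$ such that
\begin{align}
 \inf\big\{\Ebb_{P_p}[a_p\psi]-\Ebb_{P_n}[a_n\psi]:\Phi_o(a_o)\leq c_o,\ o\in\{p,n\}\big\}>0.
 \label{eqn:gap}
\end{align}
Choose compact sets $E_\pm$ of small positive probability. Using Tietze's theorem, change $\psi$ on a slightly larger open set so that $\psi=\mp1$ on $E_\pm$, keeping $|\psi|\leq1$. By uniform integrability, \eqref{eqn:gap} still holds. Denote its value by $2\Delta$.

Let $k(x,x')=\psi(x)\psi(x')+\lambda k_0(x,x')$, where $k_0$ is universal and $\lambda>0$. Then $k$ is universal, and $\hf=w\psi+O(\lambda)$ uniformly, where $w$ is the difference of the two weighted sample means of $\psi$. Lemma \ref{lem:limit} gives $w\geq\Delta$ for all large $m$, almost surely. For small $\lambda$, $\hf$ is then negative on $E_+$ and positive on $E_-$. This proves Theorem \ref{thm:converse} in the separated case.

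\subsection{Overlapping sets}

\emph{A pair that ignores part of the space.} Take a balanced pair with $\Phi_o(a_o)<c_o$. Let $a_o'$ be the positive part of $a_o$ divided by its mean, which is the same for both labels and is at least one. For convex $\varphi$ we have $\varphi(a_o)-\varphi(a_o')\geq\varphi'(0)(a_o-a_o')$. So we may assume that $a_o\geq0$.

Choose $E_\pm$ of small positive probability and a large $R$. Restrict the pair to
\[
 B=\{a_p,a_n\in[1/R,R]\}\setminus(E_+\cup E_-),
\]
and renormalize. By the second condition of Assumption \ref{as:Phi}, both inequalities remain strict. We keep this pair and the sets $E_\pm$ fixed, and put $q=\min\{P_X(E_+),P_X(E_-)\}/3$.

\emph{One stage.} Suppose that the kernel constructed so far is $\psi(x)^T\psi(x')$. Here $\psi$ is a continuous map into a Euclidean space whose coordinates, together with the constant $1$, are linearly independent in $L_2(B,P_X)$.

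Give the samples the weights $a_o(x_i)$, divided by their mean over $M_o$. The difference of the weighted means of $\psi$ tends to zero. To the weights with $i\in M_p$ and $x_i\in B$, add $v^T(\psi(x_i)-\bar\psi)$, where $\bar\psi$ is the mean of $\psi$ over these samples. For all $v$ in a fixed small ball and large $m$, the weights remain non-negative and feasible. The difference of the means changes by $\widehat Cv$, where $\widehat C$ converges to a positive definite matrix. Hence there is $\rho>0$ such that, with probability tending to one,
\begin{quote}
$(*)$ every vector of norm at most $\rho$ is the difference of the weighted means of $\psi$ for some feasible non-negative weights supported on $B$.
\end{quote}
Fix a large $m$ for which $(*)$ has probability greater than $0.9$.

Let $L$ be much larger than $m^2$. Take vectors $v_1,\ldots,v_{3L}\in\Rbb^m$, of norm at most one and as small as we wish, such that any $m$ of them are linearly independent. There is $\sigma>0$ such that, for every $w$, the inequality $|w^Tv_j|\geq\sigma\|w\|$ fails for fewer than $m$ indices $j$. Split each of $E_+$ and $E_-$ into $2L$ cells of equal probability, and split the rest of $\Xcal$ into $L$ cells of equal probability. For $j=1,\ldots,L$, assign the vectors $\pm v_j$ to two cells of $E_+$, the vectors $\pm v_{L+j}$ to two cells of $E_-$, and $tv_{2L+j}$ to one of the remaining cells. Here $t\in(0,1)$ is chosen so that
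\[
 2t\sup_x\|\psi(x)\|<\sigma\rho.
\]
By the theorems of Lusin and Tietze, there is a small continuous map $\xi$ that equals this assignment outside a set of arbitrarily small probability. Add $\xi(x)^T\xi(x')$ to the kernel.

With probability greater than $1/2$, property $(*)$ holds, the sample avoids the exceptional set, and it uses $m$ different vectors $v_j$. Then the Gram matrix is nonsingular. Write $\hf=w_1^T\psi+w_2^T\xi$, where $(w_1,w_2)\neq0$ is the shortest vector in the difference of the two sets. It has non-negative inner product with every element of that difference. Apply this to the weights in $(*)$ for the vector $-\rho w_1/\|w_1\|$, if $w_1\neq0$. We obtain
\[
 \rho\|w_1\|\leq2t\|w_2\|.
\]
Thus $w_2\neq0$ and $|w_1^T\psi|<\sigma\|w_2\|$ everywhere. On all but $m$ of the pairs of cells, $\hf$ is therefore positive on one cell and negative on the other, outside the exceptional set. Hence $\hf$ is $q$-inverted.

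\emph{Universality.} After stage $j$, append one more coordinate, namely a small multiple of the $j$th term of a sequence that lists each element of a countable dense subset of $C(\Xcal)$ infinitely often. Perturb the new coordinates slightly to restore linear independence on $B$. This is possible because $P_X$ has no atoms. Make the perturbation of the last coordinate at most $1/j$ before scaling. The Hilbert space of the limiting kernel contains every coordinate, so that kernel is universal. This completes the proof of Theorem \ref{thm:converse}. \qed

\subsection{Reduced convex hulls}
\label{app:nu}

Let $\Xcal=\{+1,-1\}\times\{1,\ldots,24\}^{\mathbb N}$ with the uniform product measure. Let $s(x)$ be the first coordinate, and let $y=s(x)$ with probability $2/3$. A sample is \emph{clean} if $y=s(x)$, and \emph{noisy} otherwise. Here $\Ecal^*=1/3$ and $\nu=2/3$. Up to a positive factor, $\nu$-SVM minimizes the norm of
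\[
 \hf=\frac1m\sum_i\alpha_iy_ik(\cdot,x_i)\quad\text{subject to}\quad
 0\leq\alpha_i\leq1,\quad\sum_{i\in M_p}\alpha_i=\sum_{i\in M_n}\alpha_i=\frac m3.
\]

Suppose that the current kernel $k_0$ depends on finitely many initial coordinates, and is strictly positive definite on the cells that they define. We start from $k_0=\ind{s(x)=s(x')}$. Use the next coordinate to divide each cell into three types, and define $\chi(x)$ and $H(x)$ by the following table.
\begin{center}
\begin{tabular}{c|cccc}
type & probability & $\chi$ & $H$ & $\alpha^*$ (clean)\\ \hline
1 & $16/24$ & $8/5$ & $3/5$ & $1/4$\\
2 & $7/24$ & $1/20$ & $9/10$ & $1$\\
3 & $1/24$ & $1/20$ & $-1/2$ & $1$
\end{tabular}
\end{center}
Put $\alpha^*=1$ for all noisy samples. Then $\alpha^*y$ has mean zero in every cell, and
\begin{align}
 \Ebb[\alpha^*ysH]=-\frac1{15}+\frac7{80}-\frac1{144}=\frac1{72}.
 \label{eqn:72}
\end{align}
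Write $x\sim x'$ if the first $L$ coordinates agree. The next kernel is
\[
 k(x,x')=k_0(x,x')+\lambda\Big(72\,s(x)H(x)s(x')H(x')+m\chi(x)\ind{x\sim x'}\Big).
\]
We take $m$ large, then $L$ large, and then $\lambda$ small, and $o(1)$ refers to this order of limits. The new kernel is strictly positive definite on the finer cells. So the construction can be repeated, and the limiting Hilbert space contains all functions of finitely many coordinates. Hence the limiting kernel is universal.

Consider the event that more than $m/3$ samples are noisy, that no two samples are related by $\sim$, and that the frequencies of all combinations of cell, type and label are within $o(1)$ of their expectations. By the central limit theorem, its probability tends to $1/2$. We work on this event.

\emph{Weights.} As $\lambda\to0$, the solution converges to the minimizer of
\[
 G(\alpha)=72\Big(\frac1m\sum_i\alpha_iy_is(x_i)H(x_i)\Big)^2+\frac1m\sum_i\chi(x_i)\alpha_i^2
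\]
under the additional constraints that $\sum\alpha_iy_i=0$ in every cell of $k_0$. These constraints have a solution within $o(1)$ of $\alpha^*$. To obtain it, give the noisy samples equal weights with sum $m/3$, give weight one to the clean samples of types 2 and 3, and adjust the clean weights of type 1 in each cell.

Under these constraints the noisy weights always sum to $m/3$. So at least one of them is less than one. By uniqueness and symmetry, the minimizer is constant on each combination of cell, type and label. Hence all noisy weights are $1-o(1)$.

In the limiting problem for the clean weights, their mean is fixed in each cell. By \eqref{eqn:72}, the derivative of $G$ at $\alpha^*$, divided by twice the frequency, is $H+\chi\alpha^*$. For the three types it equals $1$, $19/20$ and $-9/20$. Types 2 and 3 are at their upper bound, so $\alpha^*$ is the unique minimizer of this strictly convex problem. Comparison with the feasible weights above now shows that the actual weights satisfy $\alpha=\alpha^*+o(1)$. For small $\lambda$, some noisy weight is still less than one.

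\emph{Predictions.} By the optimality conditions, there are $b$ and $\rho$ such that $y_i(\hf(x_i)/\lambda+b)$ is at least $\rho$ if $\alpha_i<1$, and at most $\rho$ if $\alpha_i>0$. By \eqref{eqn:72},
\[
 \frac{\hf(x)}\lambda+b=s(x)\big(t(x)+H(x)\big)+\sum_i\alpha_iy_i\chi(x)\ind{x\sim x_i}+o(1),
\]
where $t$ is constant on the cells of $k_0$. The clean samples of type 1 give $t=\rho-1+o(1)$ in every cell. The margin of a noisy sample is $-t+\chi-H+o(1)$, and the largest value of $\chi-H$ is $1$, attained by type 1. All noisy weights are positive and one of them is less than one. So the largest noisy margin equals $\rho$, which gives $2-\rho=\rho+o(1)$. Hence $t=o(1)$.

Outside a set of probability $o(1)$, we conclude that $\hf/\lambda+b=sH+o(1)$. On type 3 this function is near $-1/2$ where $s=+1$, and near $1/2$ where $s=-1$. Each of these sets has probability $1/48$. Thus $\hf$ is $(1/50)$-inverted for $E_\pm=\{s=\pm1\}$ and $\zeta=1/3$. This proves Theorem \ref{thm:nu}. \qed

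\medskip
The same space gives the example mentioned after Corollary \ref{cor:hard}. At each stage, add only $\lambda\ind{x\sim x'}$. As $\lambda\to0$, the hard-margin weights minimize $\sum_i\alpha_i^2$ subject to balance in every cell. If a cell contains $n_+$ positive and $n_-$ negative samples, the minimum is the reciprocal of the sum of $n_+n_-/(n_++n_-)$ over the cells. Therefore $m\sum_i\alpha_i^2\to1/\Gamma$ in probability along suitably chosen sample sizes of the stages.

\begin{thebibliography}{99}
\small
\bibitem{BMR} P.~L. Bartlett, A.~Montanari and A.~Rakhlin. Deep learning: a statistical viewpoint. \emph{Acta Numerica}, 30, 2021.
\bibitem{BS} D.~Barzilai and O.~Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995, 2023.
\bibitem{BB} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. \emph{ICML}, 2000.
\bibitem{CH} T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory}, 13, 1967.
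\bibitem{CB} D.~J. Crisp and C.~J.~C. Burges. A geometric interpretation of $\nu$-SVM classifiers. \emph{NIPS 12}, 2000.
\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{EK} N.~El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38, 2010.
\bibitem{Haas} M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
\bibitem{HK} S.~Hanneke and A.~Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
\bibitem{HMX} D.~Hsu, V.~Muthukumar and J.~Xu. On the proliferation of support vectors in high dimensions. \emph{AISTATS}, 2021.
\bibitem{HS} P.~J. Huber and V.~Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.}, 1, 1973.
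\bibitem{KTS} T.~Kanamori, A.~Takeda and T.~Suzuki. A conjugate property between loss functions and uncertainty sets in classification problems. arXiv:1204.6583, 2012.
\bibitem{MPM} G.~R.~G. Lanckriet, L.~El Ghaoui, C.~Bhattacharyya and M.~I. Jordan. A robust minimax approach to classification. \emph{J. Mach. Learn. Res.}, 3, 2002.
\bibitem{LR} T.~Liang and A.~Rakhlin. Just interpolate: kernel ``ridgeless'' regression can generalize. \emph{Ann. Statist.}, 48, 2020.
\bibitem{Nath} J.~S. Nath and C.~Bhattacharyya. Maximum margin classifiers with specified false positive and false negative error rates. \emph{SIAM Conf. Data Mining}, 2007.
\bibitem{RZ} A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.
\bibitem{nu} B.~Sch\"olkopf, A.~J. Smola, R.~C. Williamson and P.~L. Bartlett. New support vector algorithms. \emph{Neural Comput.}, 12, 2000.
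\bibitem{St03} I.~Steinwart. On the optimal parameter choice for $\nu$-support vector machines. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 25, 2003.
\bibitem{SC} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem{Tal} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\bibitem{TV} T.~Tao and V.~Vu. On random $\pm1$ matrices: singularity and determinant. \emph{Random Structures Algorithms}, 28, 2006.
\bibitem{Vapnik} V.~Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.
\end{thebibliography}

\end{document}
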